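# A short proof of the convergence of smooth regularizations of hybrid optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems whose dynamics and cost switch across a partition of the state space. Suppose that the velocity sets are compact and convex, and that the problem has a unique solution, which crosses the interfaces transversally and has a unique, normal extremal lift on every subinterval. A theorem of Haberkorn and Trélat states that the solutions and adjoint vectors of smooth regularizations then converge. We show that this is false without conditions on the regularization. We assume that it converges locally uniformly off the interfaces, creates no new velocities on them, and is able to cross them. Under these conditions we give a short proof, which uses no needle-like variations and no estimate of the adjoint vector in the transition layer. For control-affine systems with an optimal control valued in extreme points, the controls converge strongly if the dynamics is injective or the cost is convex in the control, and they may fail to converge otherwise. Under one more condition on the layer, uniqueness of the lift is needed only on the whole time interval.

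**Key words.** optimal control, hybrid control, regularization, Pontryagin Maximum Principle, exact penalization

**AMS subject classifications.** 49J15, 49K15, 34A38

## 1. Introduction and main results

### 1.1. Hybrid optimal control

Let $(X_\alpha(t))_\alpha$ be a time dependent partition of $\mathbb R^n$ into open domains, as in [8]. The sets $D_\alpha=\{(t,y)\mid y\in X_\alpha(t)\}$ are understood to be open in $\mathbb R^{1+n}$, and $\Sigma$ denotes the complement of their union. Let $\Omega\subset\mathbb R^m$. For each $\alpha$, let
$$\tilde f_\alpha=(f_\alpha,f^0_\alpha):\mathbb R\times\mathbb R^n\times\mathbb R^m\to\mathbb R^{n+1}$$
be continuous, together with its derivative $\partial_x\tilde f_\alpha$ in the state. For $(t,y)\in D_\alpha$, set $\tilde f=(f,f^0)=\tilde f_\alpha$ and $V(t,y)=\tilde f(t,y,\Omega)$. The dynamics on $\Sigma$ is left unspecified in [8]. We allow any nonempty compact convex set $V(t,y)\subset\mathbb R^{n+1}$ of velocities at a point of $\Sigma$.

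A *process* $(T,\tilde y,v)$ consists of a time $T\ge0$, a measurable control $v:[0,T]\to\Omega$, and an absolutely continuous curve $\tilde y=(y,y^0)$ with $y^0(0)=0$. Almost everywhere, it must satisfy $\dot{\tilde y}=\tilde f(t,y,v)$ off $\Sigma$ and $\dot{\tilde y}\in V(t,y)$ on $\Sigma$.

Given compact sets $M_0,M_1\subset\mathbb R^n$, the problem (HOCP) is to minimize $y^0(T)$ subject to $y(0)\in M_0$ and $y(T)\in M_1$. The final time is either fixed or free. We denote a solution by $(t_f,\tilde x,u)$, where $t_f>0$ and $\tilde x=(x,x^0)$.

For a $C^1$ function $F(t,y)$, we write $F'(t,y;w)=\partial_tF(t,y)+\langle\partial_xF(t,y),w\rangle$.

**Definition 1.1.** A *crossing time* is a time $t_c$ such that $(t_c,x(t_c))\in\Sigma$. It is *regular* if $0<t_c<t_f$ and the following hold.

1. On a compact neighborhood $N$ of $(t_c,x(t_c))$ there is a $C^1$ function $F$ which is negative on a domain $D_\alpha$, positive on a domain $D_\beta$, and zero on $\Sigma$. These three sets cover $N$.
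2. The limits $u(t_c^\pm)$ exist. We write $\tilde f^-=\tilde f_\alpha(t_c,x(t_c),u(t_c^-))$ and $\tilde f^+=\tilde f_\beta(t_c,x(t_c),u(t_c^+))$.
3. $F'(t_c,x(t_c);f^\pm)>0$.

This is [8, Definition 1.1], with $F$ oriented in the direction of motion. For $\tilde q=(q,q^0)$, set $H(t,y,\tilde q,v)=\langle\tilde q,\tilde f(t,y,v)\rangle$.

**Definition 1.2.** Let $I\subset[0,t_f]$ be an interval of positive length. A *lift* of $x$ on $I$ is a nonzero pair $\tilde q=(q(\cdot),q^0)$, with $q^0\le0$ constant and $q$ absolutely continuous between crossing times, such that
$$\dot q=-\partial_xH(t,x,\tilde q,u),\qquad H(t,x,\tilde q,u)=\max_{v\in\Omega}H(t,x,\tilde q,v)\qquad\text{a.e. on }I,\tag{1.1}$$
and, at each crossing time interior to $I$,
$$q(t_c^+)-q(t_c^-)=\frac{\langle\tilde q(t_c^-),\tilde f^--\tilde f^+\rangle}{F'(t_c,x(t_c);f^+)}\,\partial_xF(t_c,x(t_c)).\tag{1.2}$$
If the final time is free and $t_f\in I$, we also require
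$$\max_{v\in\Omega}H(t_f,x(t_f),\tilde q(t_f),v)=0.\tag{1.3}$$
The lift is *normal* if $q^0<0$.

These are the conditions of the Hybrid Maximum Principle (see, e.g., [7]). To initialize a shooting method for them, it is natural to smooth the dynamics first, and one then needs the adjoint vectors of the smooth problems to converge. This is the content of [8, Theorem 1.6]. The proof given there transports needle-like variations across the interfaces and studies the convergence of Pontryagin cones. The same method appears in [10] for bang-bang problems and in [5] for problems with delays.

For smoothing by interpolation of two vector fields, convergence of sensitivities is proved in [11, 15]. For the time of crisis, where only the cost is discontinuous, the limit is taken directly in the Hamiltonian system in [3, 4]. These works all analyze the transition layer. Our main observation is that the hypotheses of [8] make such an analysis unnecessary.

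Section 1.2 describes the regularizations and section 1.3 states the results, which are proved in section 2. Section 3 contains the counterexamples to the statement printed in [8].

### 1.2. Regularization procedure

Let $\tilde f^\varepsilon=(f^\varepsilon,f^{0\varepsilon})$, $\varepsilon>0$, be $C^1$ mappings, and fix $R>\max|x(\cdot)|$. An *$\varepsilon$-process* is a process of the system $\dot{\tilde y}=\tilde f^\varepsilon(t,y,v)$ such that $|y|\le R$, with $T=t_f$ if the final time is fixed and $T\le t_f+10$ if it is free. The problem $(\mathrm{OCP})_\varepsilon$ is to minimize $y^0(T)$ over the $\varepsilon$-processes joining $M_0$ to $M_1$.

A lift of an $\varepsilon$-process is a nonzero absolutely continuous pair $\tilde q$, with $q^0\le0$ constant, that satisfies (1.1) on $[0,T]$ for the Hamiltonian $H^\varepsilon=\langle\tilde q,\tilde f^\varepsilon\rangle$. If the final time is free, it must also satisfy (1.3) at $T$. Beyond $T$, states and lifts are extended as constants, and controls by any value in $\Omega$.

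In [8], $\tilde f^\varepsilon$ and $\partial_x\tilde f^\varepsilon$ are only required to converge pointwise off $\Sigma$. We use the following conditions.

- **(R1)** $\tilde f^\varepsilon\to\tilde f_\alpha$ and $\partial_x\tilde f^\varepsilon\to\partial_x\tilde f_\alpha$ uniformly on compact subsets of $D_\alpha\times\Omega$.
- **(R2)** For $(t,y)\in\Sigma$, the distance from $\tilde f^\varepsilon(s,z,v)$ to $V(t,y)$ tends to $0$ as $(\varepsilon,s,z)\to(0,t,y)$, uniformly in $v\in\Omega$.
- **(R3)** At each crossing time, $N$ and $c>0$ can be chosen so that $\max_{v\in\Omega}F'(t,y;f^\varepsilon(t,y,v))>c$ on $N$ for all small $\varepsilon$.

Condition (R2) says that smoothing creates no new way of sliding along $\Sigma$. Condition (R3) says that it does not close the passage used by $x$. Neither involves a derivative of $\tilde f^\varepsilon$.

### 1.3. Main results

The following assumptions are taken from [8].

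- **(H1)** $\Omega$ is compact and convex.
- **(H2)** (HOCP) has a unique solution $(t_f,\tilde x,u)$.
- **(H3)** $x$ has a lift $(p,-1)$ on $[0,t_f]$, and on every subinterval all lifts are multiples of it.
- **(H4)** Every crossing time is regular.
- **(H5)** The sets $\tilde f_\alpha(t,y,\Omega)$ and $\tilde f^\varepsilon(t,y,\Omega)$ are convex.

**Theorem 1.3.** *Assume* (H1)–(H5) *and* (R1)–(R3). *For all small $\varepsilon$, the problem $(\mathrm{OCP})_\varepsilon$ has a solution, every solution has a lift, and all these lifts are normal. Choose any solutions $(t_f^\varepsilon,\tilde x^\varepsilon,u^\varepsilon)$ and any lifts $(p^\varepsilon,-1)$. Then, as $\varepsilon\to0$,*

- *$t_f^\varepsilon\to t_f$;*
- *$x^\varepsilon\to x$ uniformly;*
- *$\dot x^\varepsilon\to\dot x$ for the weak star topology of $L^\infty$;*
- *$p^\varepsilon\to p$ uniformly on every closed subinterval of $[0,t_f]$ containing no crossing time.*

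*Moreover, $u^\varepsilon\to u$ in $L^1$ under the additional assumption*

- **(A)** *each $f_\alpha$ is affine in the control, $u(t)$ is almost everywhere an extreme point of $\Omega$, and, for each $(\alpha,t,y)$, either $f_\alpha(t,y,\cdot)$ is injective on $\Omega$ or $f^0_\alpha(t,y,\cdot)$ is convex on $\Omega$.*

Assumption (H3) can be reduced to the whole interval if the layer has some structure. Consider the following conditions.

- **(H3′)** $x$ has a lift $(p,-1)$ on $[0,t_f]$, and all lifts on $[0,t_f]$ are multiples of it.
- **(R4)** At each crossing time, $F$ is $C^2$, and $N$, $c$, $C$ can be chosen so that, on $N$ and for all small $\varepsilon$,
$$\Big|\min_{v\in\Omega}F'(t,y;f^\varepsilon(t,y,v))\Big|\ge c,\qquad |\partial_{(t,x)}\tilde f^\varepsilon(t,y,v)\,\tau|\le C|\tau|\quad\text{for }v\in\Omega,\ \tau\in\ker dF(t,y).$$

**Theorem 1.4.** *Theorem 1.3 remains true if* (H3) *is replaced by* (H3′) *and* (R4).

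*Remark 1.5.* Theorem 1.3 contains every conclusion of [8, Theorem 1.6], but it is not the statement printed there, which is false. We have added (R1)–(R3) and the last clause of (A). Examples 3.1–3.4 satisfy all the hypotheses of [8] and show that none of these four additions can be deleted. We do not claim that they are the weakest possible.

Conditions (R1)–(R3) stand in for properties that the proof of [8, Proposition 2.7] uses without deriving them: boundedness of the regularized velocities, convergence of the velocity sets along convergent trajectories, and continuity of the end-point mapping at $\varepsilon=0$. In Theorem 1.3, (R3) serves only to prove Lemma 2.4, and can be replaced by the conclusion of that lemma.

In the other direction, two hypotheses of [8] are dropped. We need neither the convexity of the sets $\partial_x\tilde f_\alpha(t,y,\Omega)$ and $\partial_x\tilde f^\varepsilon(t,y,\Omega)$, nor the alternative (H6)/(H6′) between continuous regularized controls and extreme optimal controls.

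*Remark 1.6.* Let the $\tilde f_\alpha$ be $C^1$. Near an interface, consider the usual interpolation
$$\tilde f^\varepsilon=(1-b(F/\varepsilon))\tilde f_\alpha+b(F/\varepsilon)\tilde f_\beta,$$
where $b$ is smooth and passes monotonically from $0$ to $1$ on a bounded interval. Then (R1) holds, and (R2) holds when $V$ is the convex hull of the two adjacent velocity sets. Condition (R3) holds as soon as one control value crosses forward for both fields, for instance when $u$ is continuous at $t_c$. If $F$ is $C^2$ and the crossing speeds do not depend on the control, as for the shadow boundary of [8, section 3], then (R3) and (R4) both hold.

*Remark 1.7.* A minimal time problem does not satisfy (H3) as stated, because $(p,0)$ also solves (1.1). If the partition, the dynamics and the regularization are autonomous and the final time is free, it suffices to assume (H3) for lifts whose maximized Hamiltonian is identically zero. Indeed, the regularized lifts have this property and it passes to the limit in Lemma 2.2. For time dependent minimal time problems one uses Theorem 1.4. Example 3.5 shows that (R4) cannot then be deleted.

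## 2. Proof of the main results

The proof of Theorem 1.3 rests on two ideas. First, we normalize the regularized lifts *separately on each interval free of crossing times*. Any limit is a lift on that interval, and (H3) identifies it, so nothing has to be transported across an interface. In [8] this identification is made on the last interval only.

Second, the convergence of lifts also shows that $(\mathrm{OCP})_\varepsilon$ is feasible: if a heavily penalized problem missed the target, its adjoint vectors would be unbounded. This use of normality is adapted from the study of infimum gaps by Warga and by Palladino and Vinter [9].

### 2.1. Preliminaries

We use three classical results (see [6, 12, 14]), together with the standard measurable selection theorems.

*Filippov's theorem.* For fixed $\varepsilon$, under (H1) and (H5), the set of pairs $(T,\tilde y)$ arising from $\varepsilon$-processes is compact for uniform convergence.

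*The smooth Pontryagin Maximum Principle.* Suppose that an $\varepsilon$-process minimizes $y^0(T)$ with its endpoints fixed, and that $|y|<R$ and $0<T<t_f+10$. Then it has a lift. If instead it minimizes $y^0(T)+\varphi(y(T))$ with a free terminal point, and $\varphi$ is $C^1$ near $y(T)$, then it has a lift with $q^0=-1$ and $q(T)=-\nabla\varphi(y(T))$.

*Compactness of relaxed controls.* Every sequence of controls $v_k:[0,t_f]\to\Omega$ has a subsequence generating a measurable family $(\nu_t)$ of probability measures on $\Omega$. This means that $g(t,v_k(t))\to\int g(t,v)\,d\nu_t(v)$ weakly star, for every bounded $g$ that is measurable in $t$ and continuous in $v$.

We also record three consequences of the assumptions. By (H4), the crossing times form a closed discrete set, so they are finitely many. By (R1), (R2) and a covering argument, $\tilde f^\varepsilon$ is bounded on compact sets, uniformly for small $\varepsilon$. Finally, for almost every $t$ and all $v\in\Omega$,
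$$\Big(f(t,x(t),v)=\dot x(t)\ \text{ and }\ f^0(t,x(t),v)\le\dot x^0(t)\Big)\ \Longrightarrow\ v=u(t).\tag{2.1}$$
Indeed, the values $v$ satisfying the premise form a measurable multifunction with nonempty compact values. Each of its measurable selections is an optimal control, and so equals $u$ by (H2). Countably many selections are dense in its values, which gives (2.1).

### 2.2. Proof of Theorem 1.3

Let $\varepsilon_k\to0$. We call a sequence of $\varepsilon_k$-processes $(T_k,\tilde y_k,v_k)$ *minimizing* if
$$y_k(0)\in M_0,\qquad \operatorname{dist}(y_k(T_k),M_1)\to0,\qquad \limsup_k y_k^0(T_k)\le x^0(t_f).$$

**Lemma 2.1.** *Along a minimizing sequence, $T_k\to t_f$, $\tilde y_k\to\tilde x$ uniformly, and $\dot{\tilde y}_k\to\dot{\tilde x}$ weakly star. If a subsequence of $(v_k)$ generates $(\nu_t)$, then*
$$\int\tilde f(t,x(t),v)\,d\nu_t(v)=\tilde f(t,x(t),u(t))\quad\text{a.e.}\tag{2.2}$$
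*Under* (A), *$v_k\to u$ in $L^1$.*

*Proof.* The curves $\tilde y_k$ are uniformly Lipschitz. Along a subsequence, $T_k\to T$ and $\tilde y_k\to\tilde y$ uniformly, with weak star convergence of the derivatives. For $\xi\in\mathbb R^{n+1}$, Fatou's lemma and (R1), (R2) give
$$\langle\xi,\dot{\tilde y}(t)\rangle\le\limsup_k\,\langle\xi,\dot{\tilde y}_k(t)\rangle\le\max_{w\in V(t,y(t))}\langle\xi,w\rangle\quad\text{a.e. on }[0,T].$$
Let $\xi$ range over a countable dense set. Since $V$ has compact convex values, $\dot{\tilde y}\in V(t,y)$ almost everywhere. By measurable selection, $\tilde y$ comes from a hybrid process. This process joins $M_0$ to $M_1$ with cost at most $x^0(t_f)$, so it is the solution by (H2). Hence the whole sequence converges.

By (R1), $\dot{\tilde y}_k-\tilde f(t,x,v_k)\to0$ boundedly and almost everywhere on $[0,t_f]$. This gives (2.2).

Assume (A), and let $\bar v(t)\in\Omega$ be the barycenter of $\nu_t$. By (2.2), $f(t,x,\bar v)=f(t,x,u)$. In the injective case it follows that $\bar v=u$. In the convex case, Jensen's inequality gives $f^0(t,x,\bar v)\le f^0(t,x,u)$, and $\bar v=u$ by (2.1). A probability measure whose barycenter is an extreme point is a Dirac mass. Therefore
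$$\int_0^{t_f}|v_k-u|\,dt\to\int_0^{t_f}\!\!\int|v-u(t)|\,d\nu_t(v)\,dt=0.$$
Every subsequence has a further subsequence to which this applies. ∎

The last step is the known proof by relaxed controls of Visintin's theorem [13]; see [1].

We call *arc* a compact subinterval of $[0,t_f]$ that has positive length and contains no crossing time.

**Lemma 2.2.** *Let $\tilde q_k$ be lifts of a minimizing sequence, and let $I$ be an arc. If $(\tilde q_k)$ is bounded at one point of $I$, then a subsequence converges uniformly on $I$ to a solution $\tilde q$ of* (1.1). *If $t_f\in I$, then also $q_k(T_k)\to q(t_f)$, and* (1.3) *holds when the final time is free.*

*Proof.* By Lemma 2.1 and (R1), the coefficients of the adjoint equations are uniformly bounded on $I$, and up to time $T_k$ if $t_f\in I$. By Gronwall's lemma, the $\tilde q_k$ are bounded and uniformly Lipschitz there. Extract a subsequence such that $\tilde q_k\to\tilde q$ uniformly and $(v_k)$ generates $(\nu_t)$. The assertions at $t_f$ follow at once from (R1).

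For $w\in\Omega$, we have $\langle\tilde q_k,\tilde f^{\varepsilon_k}(t,y_k,w)\rangle\le\langle\tilde q_k,\dot{\tilde y}_k\rangle$ almost everywhere. Taking weak limits, for a countable dense set of $w$, gives the maximization condition in (1.1). The adjoint equation passes to the limit in the form
$$\dot q(t)=-\int\partial_xH(t,x(t),\tilde q(t),v)\,d\nu_t(v).\tag{2.3}$$

It remains to replace $\nu_t$ by $u(t)$ in (2.3). Fix a time $t$ at which (2.1), (2.2) and the maximization condition hold. Write $x$, $u$, $\nu$ for the values at that time, and set $g(y,v)=H(t,y,\tilde q(t),v)$.

Let $\eta\in\mathbb R^n$. For small $s>0$, (H5) provides $u_s\in\Omega$ such that
$$\tilde f(t,x+s\eta,u_s)=\int\tilde f(t,x+s\eta,v)\,d\nu(v).$$
By (2.2) and (2.1), the only cluster point of $u_s$ as $s\to0$ is $u$. Since $g(x,u_s)\le g(x,u)=\int g(x,v)\,d\nu(v)$, we get
$$\int\big(g(x+s\eta,v)-g(x,v)\big)\,d\nu(v)\le g(x+s\eta,u_s)-g(x,u_s).$$
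Dividing by $s$ and letting $s\to0$ yields
$$\int\langle\partial_xg(x,v),\eta\rangle\,d\nu(v)\le\langle\partial_xg(x,u),\eta\rangle.$$
The same inequality holds for $-\eta$, so it is an equality. Thus (2.3) is the adjoint equation in (1.1). ∎

**Proposition 2.3.** *Let $\tilde q_k$ be lifts of a minimizing sequence. Then $q_k^0<0$ for large $k$, $q_k/|q_k^0|\to p$ uniformly on every arc, and $q_k(T_k)/|q_k^0|\to p(t_f)$.*

*Proof.* Fix an arc $I$ and rescale $\tilde q_k$ so that $|\tilde q_k(\min I)|=1$. This is possible because the adjoint equation is linear and $\tilde q_k\ne0$. By Lemma 2.2, every subsequence has a further subsequence converging uniformly on $I$ to a lift of $x$ on $I$. By (H3), this lift is $\lambda(p,-1)$ with $\lambda>0$. Along that subsequence, $q_k^0\to-\lambda$ and $q_k/|q_k^0|\to p$ on $I$. The quotient does not depend on the rescaling, and its limit does not depend on the subsequence. For the last assertion, take $I$ containing $t_f$. ∎

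We next show that the regularized system can follow $\tilde x$ approximately.

**Lemma 2.4.** *For small $\varepsilon$, there are $\varepsilon$-processes on $[0,t_f]$ whose trajectories $\tilde z^\varepsilon$ start at $\tilde x(0)$ and converge uniformly to $\tilde x$.*

*Proof.* By (R1) and Gronwall's lemma, regularized and hybrid trajectories driven by the same control remain asymptotically close as long as the latter stay in a fixed compact subset of one domain. So we use the control $u$ away from the crossing times. By induction, it suffices to pass one crossing time $t_c$ and reach a time $s>t_c$ preceding the next one, or $s=t_f$ if there is none.

Fix a small $\delta>0$. The constants below do not depend on $\delta$ or $\varepsilon$. Use $u$ until time $t_c-\delta$. For small $\varepsilon$, we then have $F\ge-L\delta$ at the point reached, for some constant $L$.

Set $K=(L+1)/c$. On $[t_c-\delta,t_c+K\delta]$, choose the control so that $\frac{d}{dt}F(t,z^\varepsilon(t))\ge c$. By (R3) and the uniform continuity of $f^\varepsilon$ on $N\times\Omega$, a piecewise constant control on a fine enough grid achieves this. Velocities are bounded, so the trajectory stays in $N$ and within $O(\delta)$ of $\tilde x$. It ends at a point where $F\ge\delta$.

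From that point on, use $u$ again. Let $\tilde w$ be the solution of $\dot{\tilde w}=\tilde f_\beta(t,w,u)$ issued from the same point. By Gronwall's lemma, it stays within $O(\delta)$ of $\tilde x$ until time $s$. By Definition 1.1, $F(t,w(t))$ increases up to a fixed time $t_c+\theta>t_c$. On $[t_c+\theta,s]$, the graph of $x$ is at a positive distance from $\Sigma$. Hence, for small $\delta$, the graph of $w$ lies in a compact subset of $D_\beta$ independent of $\varepsilon$, and $\tilde z^\varepsilon-\tilde w\to0$ uniformly.

Thus $\limsup_{\varepsilon\to0}\max_{[0,s]}|\tilde z^\varepsilon-\tilde x|=O(\delta)$. It remains to let $\delta$ tend to $0$ slowly enough with $\varepsilon$. ∎

*End of the proof of Theorem 1.3.* Set $x_1=x(t_f)$ and $\lambda_\varepsilon=(\varepsilon+|z^\varepsilon(t_f)-x_1|)^{-1/2}$. Then $\lambda_\varepsilon\to\infty$ and $\lambda_\varepsilon|z^\varepsilon(t_f)-x_1|\to0$. Among the $\varepsilon$-processes with $y(0)=x(0)$, minimize
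$$y^0(T)+\lambda_\varepsilon|y(T)-x_1|.$$
A minimizer $(T_\varepsilon,\tilde y_\varepsilon,v_\varepsilon)$ exists by Filippov's theorem. Comparison with $\tilde z^\varepsilon$ shows that the minimum is at most $x^0(t_f)+o(1)$. The costs $y_\varepsilon^0(T_\varepsilon)$ are bounded below, so $y_\varepsilon(T_\varepsilon)\to x_1$. These processes are therefore minimizing along every sequence $\varepsilon_k\to0$. By Lemma 2.1, the bounds on the state and on the final time are eventually inactive.

Suppose that $y_\varepsilon(T_\varepsilon)\ne x_1$ along some sequence $\varepsilon\to0$. The penalty is then smooth near the terminal point, and the Maximum Principle gives lifts with
$$q^0_\varepsilon=-1,\qquad |q_\varepsilon(T_\varepsilon)|=\lambda_\varepsilon\to\infty.$$
This contradicts Proposition 2.3. Hence $y_\varepsilon(T_\varepsilon)=x_1$ for all small $\varepsilon$.

So $(\mathrm{OCP})_\varepsilon$ is feasible, with value at most $x^0(t_f)+o(1)$, and it has a solution by Filippov's theorem. Any sequence of solutions with $\varepsilon_k\to0$ is minimizing. Lemma 2.1 gives the convergence of final times, states and velocities, and of controls under (A). It also shows that the artificial bounds are inactive, so lifts exist. Proposition 2.3 gives their normality and convergence. Since the sequences of solutions and lifts are arbitrary, the theorem follows. ∎

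### 2.3. Proof of Theorem 1.4

Assumption (H3) was used only in Proposition 2.3, so we prove that proposition again under (H3′) and (R4). The mechanism is the classical one behind Snell's law: the tangential part of the space-time covector cannot jump.

Normalize $|\tilde q_k(0)|=1$, and set
$$h_k(t)=\max_{v\in\Omega}H^{\varepsilon_k}(t,y_k(t),\tilde q_k(t),v),\qquad P_k=(-h_k,q_k).$$
As for any extremal of a $C^1$ system, $h_k$ is Lipschitz and $\dot h_k=\partial_tH^{\varepsilon_k}$ almost everywhere. Thus $\dot P_k=-\nabla_{(t,x)}H^{\varepsilon_k}$.

Fix a crossing time $t_c$, and shrink $N$ so that $\nabla F\ne0$ on $N$. Take a small interval $J$ centered at $t_c$ over which the graphs of the $y_k$ lie in $N$ for large $k$. Decompose
$$P_k=m_k+\mu_k\nabla F(t,y_k),\qquad m_k\perp\nabla F(t,y_k).$$
The orthogonal projection onto $\ker dF$ is of class $C^1$. So the second bound in (R4) gives
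$$|\dot m_k|\le C(|P_k|+|q_k^0|),$$
where $C$ denotes constants independent of $k$. The definition of $h_k$ can be written as
$$\max_{v\in\Omega}\big(\langle P_k,(1,f^{\varepsilon_k})\rangle+q_k^0f^{0\varepsilon_k}\big)=0.$$
Therefore
$$c|\mu_k|\le\Big|\max_{v\in\Omega}\mu_kF'(t,y_k;f^{\varepsilon_k})\Big|\le C(|m_k|+|q_k^0|).$$
The first inequality follows from (R3) if $\mu_k\ge0$, and from (R4) if $\mu_k<0$.

Combining these estimates gives $|\dot m_k|\le C(|m_k|+|q_k^0|)$. Consequently, if $\tilde q_k$ is bounded at the left end of $J$, then $P_k$ is bounded on $J$ and the $m_k$ are uniformly Lipschitz on $J$.

The bound at time $0$ thus propagates through all the crossing times. By Lemma 2.2 and a diagonal extraction, any subsequence has a further subsequence converging on every arc to a nonzero solution $\tilde q$ of (1.1), which satisfies (1.3) if the final time is free. Off the crossing times, $P_k\to P=(-h,q)$, where $h=\max_vH(t,x,\tilde q,v)$.

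By (1.1), the limits $q(t_c^\pm)$ exist and $h(t_c^\pm)=\langle\tilde q(t_c^\pm),\tilde f^\pm\rangle$. The tangential part of $P$ is the limit of the $m_k$, so it has no jump. Hence, for some $\mu\in\mathbb R$,
$$q(t_c^+)-q(t_c^-)=\mu\,\partial_xF,\qquad \langle\tilde q(t_c^+),\tilde f^+\rangle-\langle\tilde q(t_c^-),\tilde f^-\rangle=-\mu\,\partial_tF.$$
Substituting the first relation into the second gives
$$\mu\,F'(t_c,x(t_c);f^+)=\langle\tilde q(t_c^-),\tilde f^--\tilde f^+\rangle,$$
which yields (1.2). So $\tilde q$ is a lift on $[0,t_f]$. By (H3′), it equals $\lambda(p,-1)$ with $\lambda>0$, and we conclude as in Proposition 2.3. ∎

## 3. Counterexamples

In all the examples $n=1$, the sets $M_0$ and $M_1$ are points, and $R$ is large. When there is an interface, the domains are $X_\pm=\{\pm x>0\}$.

In Examples 3.1–3.3, the final time is fixed, $\Omega$ is the closed unit disc of $\mathbb R^2$, and $f^0=u_2$. The optimal control lies on the unit circle with $u_2<0$. The maximization condition therefore determines the direction of $(q,q^0)$, and (H3) holds. The sets $\tilde f_\alpha(t,y,\Omega)$ and $\tilde f^\varepsilon(t,y,\Omega)$, and the corresponding sets of derivatives, are affine images of the disc, hence convex. The dynamics is control-affine, so [8, (H6′)] holds as well.

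*Example 3.1 (without* (R3), *the regularized problem may be infeasible).* Take $f_\pm=\pm u_1$ and $V(t,0)=\Omega$, with $x(0)=-1$ and $x(4)=1$. All extended velocities lie in the disc. By strict convexity, the unique solution has the constant extended velocity $(1/2,-\sqrt3/2)$. It crosses regularly at $t=2$, and $p=1/\sqrt3$.

The regularization $f^\varepsilon=u_1\tanh(x/\varepsilon)$, $f^{0\varepsilon}=u_2$, is a convex combination of the two dynamics and satisfies (R1) and (R2). However, $x=0$ is an equilibrium for every control. So $(\mathrm{OCP})_\varepsilon$ has no admissible trajectory, for any $\varepsilon$.

*Example 3.2 (without* (R2), *sliding may be cheaper).* Take $f_\pm=u_1\pm\frac12$, use $f_+$ on the interface, and require $x(0)=x(30)=1$. On each of the time sets $\{x<0\}$ and $\{x\ge0\}$, the integral of $\dot x$ is zero. So $u_1$ has mean $\pm\frac12$ there, and $u_2$ has mean at least $-\sqrt3/2$, with equality only if $\dot x=0$. The unique solution is $x\equiv1$, with cost $-15\sqrt3>-26$.

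Let $f^\varepsilon=u_1+\frac12\tanh(x/\varepsilon)$ and $f^{0\varepsilon}=u_2$. With $u=(\mp1,0)$, one can go to $0$ and return in total time at most $3$. In between, one can rest at $0$ with $u=(0,-1)$. This costs at most $-27$. Along trajectories converging uniformly to $1$, the mean of $u_1$ tends to $-\frac12$, so the cost is at least $-15\sqrt3-o(1)$. Hence $x^\varepsilon\not\to x$. That smoothing can select such singular strategies was shown by Barles, Briani and Chasseigne [2, section 6.1].

*Example 3.3 (pointwise convergence cannot replace* (R1)*).* Take a single domain, $f=f^\varepsilon=u_1$, and $x(0)=x(1)=0$. The unique solution is $x\equiv0$, $u=(0,-1)$. Let $\psi$ be smooth and supported in $[1,2]$, with $0\le\psi\le1=\psi(3/2)$, and set
$$f^{0\varepsilon}=u_2-4\psi\big((x-\tfrac14)/\varepsilon\big).$$
This converges pointwise to $f^0$, together with its derivative. Going to $\frac14+\frac32\varepsilon$ at full speed, resting there, and returning costs at most $-5(\frac12-3\varepsilon)$. Any trajectory staying below $\frac14$ costs at least $-1$. Hence $x^\varepsilon\not\to x$.

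*Example 3.4 (the last clause of* (A) *cannot be deleted).* Take a single domain, $x(0)=x(2\pi)=0$, and
$$\Omega=\{u\in\mathbb R^2\mid u_1^2\le u_2\le1\},\qquad f=u_1,\qquad f^0=x^2+u_2-u_1^2.$$
The velocity set $\{(a,x^2+b)\mid 0\le b\le1-a^2\}$ is convex. The unique solution is $x\equiv0$, $u=(0,0)$, and this control is an extreme point of $\Omega$. Testing the maximization condition with $v=(\pm1,1)$ gives $q=0$, so (H3) holds.

Let $f^\varepsilon=u_1$ and $f^{0\varepsilon}=f^0+\varepsilon u_1\sin(t/\varepsilon)$. The velocity sets are sheared and remain convex, the sets of derivatives are points, and (R1)–(R3) hold. When $1/\varepsilon$ is an integer, the control $u_1=-\sin(t/\varepsilon)$, $u_2=u_1^2$ is admissible and costs $-\pi\varepsilon+O(\varepsilon^2)$. Every control costs at least $-\varepsilon\|u_1\|_{L^1}$. Hence $\|u_1^\varepsilon\|_{L^1}\ge\pi-O(\varepsilon)$ for these values of $\varepsilon$, and $u^\varepsilon\not\to u$ in $L^1$.

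*Example 3.5 (*(R4) *cannot be deleted from Theorem 1.4).* Steer $-1$ to $1$ in minimal time, with $f_\pm=u\in[\frac12,1]$ and $V(t,0)=[\frac14,\frac32]\times\{1\}$. The unique solution is $x=t-1$, and (H3′) holds with $p\equiv1$.

Let $g(s,\xi)=(\xi-s)\chi(s,\xi)$, where $\chi\ge0$ is smooth and compactly supported, $\chi(0,0)>0$, and $|g|\le\frac12$. Set
$$f^\varepsilon=u\,\big(1+g((t-1)/\varepsilon,\,x/\varepsilon)\big),\qquad f^{0\varepsilon}=1.$$
Conditions (R1)–(R3) hold. Since $g(s,s)=0$, the control $u=1$ still produces $x=t-1$, which is optimal by the comparison principle. For small $\varepsilon$, (1.3) gives $p^\varepsilon(2)=1$, and the adjoint equation then gives
$$p^\varepsilon(0)=\exp\int_{\mathbb R}\chi(s,s)\,ds>1.$$
This value does not depend on $\varepsilon$, so $p^\varepsilon(0)\not\to p(0)$.
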